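\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calR}{\mathcal R}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\bvek}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\sbmat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
\newcommand{\sbvek}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gr}
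\DeclareMathOperator{\diag}{diag}

\title{A short proof of the equivalence of geometric and descriptor forms of linear port-Hamiltonian systems in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gernandt, Philipp, Preuster and Schaller showed that a finite-dimensional linear port-Hamiltonian (pH) system, given by a Dirac, a Lagrange and a maximal resistive structure, can be realized as a pH descriptor system with $Q=I$. We give a short, self-contained proof, in which the Lagrange and the resistive structure enter only through arbitrary bases and require no multipliers. We also prove the converse for descriptor systems with $\ker E\cap\ker Q=\{0\}$.
\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) models describe a physical system by how it stores, routes and dissipates energy. Two languages are in common use for them. The geometric one specifies subspaces of flows and efforts and is close to network modeling \cite{vdSJ14}. The system-theoretic one specifies matrices with symmetry and sign conditions and is suited to simulation and control \cite{BMXZ18,MU23}. In the linear, time-invariant and finite-dimensional case, to which this note is confined, it leads to descriptor systems
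\begin{equation}\label{e:dae}
\bvek{\ddt Ez(t)}{y(t)}=\bmat{J-R}{B-P}{(B+P)^*}{S+N}\bvek{Qz(t)}{u(t)},\qquad t\ge0,
\end{equation}
with input $u$, state $z$ and output $y$; see Definition~\ref{d:desc}.

Van der Schaft and Maschke \cite{vdSM18} derived differential-algebraic equations from a Dirac and a Lagrange structure, and dissipation was added in \cite{GHR21,MvdS23}. Van der Schaft and Mehrmann \cite{vdSM22} included external ports. They composed the Dirac and the resistive structure to a maximal monotone structure and obtained \eqref{e:dae} with a possibly singular $Q$. In the other direction, Mehrmann and Morandin \cite{MM19} attached a Dirac structure to a pH descriptor system.

The result considered here is due to Gernandt, Philipp, Preuster and Schaller \cite[Theorems 15 and 18]{GPPS23}. Every geometric pH system has a realization \eqref{e:dae} with $Q=I$, $P=0$, $S=0$ and an explicit state dimension, and every pH descriptor system with $\ker E\cap\ker Q=\{0\}$ has a geometric realization. The work lies in the first statement. Its proof in \cite{GPPS23} imports a representation by Lagrange multipliers for each of the three structures and merges these into a $6\times6$ block system. It also uses an orthogonal splitting of the state to show that one multiplier is differentiable, since the derivative of that multiplier has to become a state variable.

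Recently, Fischer and Reis \cite{FR26} gave a conversion on Hilbert spaces which uses a multiplier only for the Dirac structure and parametrizes the other two relations. Their system retains the factor $Q$, and its dissipativity refers to a possibly degenerate pairing \cite[Theorem 4.4 and Proposition 4.7]{FR26}. It is therefore not, in general, of the form asserted in \cite{GPPS23}.

The contribution of this note is a simpler proof of the full result. We take the same unknowns as \cite{FR26} and test the storage and resistive equations against all admissible efforts. This acts on the interconnection matrix as a congruence, so the form with $Q=I$ appears at once. The operation is the familiar multiplication by $Q^*$, which removes a factor $Q$ of full column rank, see \cite{MU23}. The point is that no rank condition is needed: by self-adjointness, the tested equations still characterize the Lagrange and the resistive structure. Two of the three multiplier representations, the successive block substitutions and the differentiability argument thus drop out. The remaining representation is proved in a few lines, and no result from the literature is used in the proofs.

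Section~\ref{s:prelim} contains the two facts on linear relations that we need, and Section~\ref{s:defs} fixes the two classes of systems. Both directions of the equivalence are proved in Section~\ref{s:equiv}. Section~\ref{s:concl} closes with two questions.

\section{Preliminaries on linear relations}\label{s:prelim}
\noindent\textbf{Notation:} Let $\K\in\{\mathbb R,\mathbb C\}$. We write $A^*$ for the conjugate transpose of a matrix $A$, $\gr A$ for the set of all pairs $(x,Ax)$, and $\ip xy=y^*x$. Tuples of vectors are read as columns. For a subspace $\calA\subset\K^k\times\K^k$ we put
\begin{gather*}
\ker\calA=\{f:(f,0)\in\calA\},\qquad \ran\calA=\{e:(f,e)\in\calA\text{ for some }f\},\\
-\calA=\{(f,-e):(f,e)\in\calA\},\qquad
\calA^*=\{(f,e):\ip f{e'}=\ip e{f'}\text{ for all }(f',e')\in\calA\}.
\end{gather*}

\begin{defn}
A subspace $\calA\subset\K^k\times\K^k$ is
\begin{itemize}
\item[(i)] a \emph{Lagrange structure} if $\calA=\calA^*$;
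\item[(ii)] a \emph{Dirac structure} if $\calA=-\calA^*$;
\item[(iii)] \emph{resistive} if $\calA\subset\calA^*$ and $\ip fe\le0$ for all $(f,e)\in\calA$, and \emph{maximal resistive} if also $\dim\calA=k$.
\end{itemize}
\end{defn}

Since $\calA^*$ is cut out by $\dim\calA$ independent linear equations, $\dim\calA^*=2k-\dim\calA$. Hence $\calA=\pm\calA^*$ holds exactly when $\calA\subset\pm\calA^*$ and $\dim\calA=k$. Maximal resistive structures are therefore Lagrange structures.

The first lemma combines the image and the kernel representation of a Lagrange structure, both of which are standard \cite{vdSM18}. The matrix $T$ in it may be singular.

\begin{lem}\label{l:lagrange}
If $\calA=\ran\sbvek FT$ is a Lagrange structure, then $T^*F=F^*T$, and for all vectors $f$ and $\xi$,
\[
(f,T\xi)\in\calA\quad\Longleftrightarrow\quad T^*f=T^*F\xi .
\]
\end{lem}
\begin{proof}
The identity $\calA=\calA^*$ says that $(f,e)\in\calA$ if and only if $T^*f=F^*e$. Inserting $(f,e)=(F\xi,T\xi)$ gives $T^*F=F^*T$, and then inserting $e=T\xi$ gives the equivalence.
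\end{proof}

The second lemma is the classical multiplier representation of a Dirac structure, cf.\ \cite{DvdS98} and \cite[Proposition 3.8]{vdSM22}. We include the usual argument.

\begin{lem}\label{l:dirac}
Let $\calD\subset\K^k\times\K^k$ be a Dirac structure, and let the columns of $G\in\K^{k\times d}$ be an orthonormal basis of $\ker\calD$. Then there is a matrix $D=-D^*$ such that
\[
(f,e)\in\calD\quad\Longleftrightarrow\quad G^*e=0\ \text{ and }\ f=De+G\lambda\ \text{ for some }\lambda\in\K^d .
\]
In this case $\lambda=G^*f$.
\end{lem}
\begin{proof}
By definition, $(f,e)\in\calD$ if and only if $\ip f{e'}+\ip e{f'}=0$ for all $(f',e')\in\calD$. Taking $e=0$ gives $\ker\calD=(\ran\calD)^\perp$, that is, $\ran\calD=\ker G^*$. For $e\in\ran\calD$, the vectors $f$ with $(f,e)\in\calD$ form a coset of $\ker\calD$, so exactly one of them lies in $\ran\calD$. Call it $De$. This defines a linear map of $\ran\calD$ into itself with $\ip{De}{e'}+\ip e{De'}=0$, which we extend by zero on $\ker\calD$. Finally, $G^*D=0$ and $G^*G=I$ give $\lambda=G^*f$.
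\end{proof}

\section{The two classes of pH systems}\label{s:defs}
We adopt the definitions and solution concepts of \cite{GPPS23}, which follow \cite{vdSM22} and \cite{MU23}. All functions are defined on $[0,\infty)$, and relations between them are meant pointwise.

\subsection{Geometric pH systems}
\begin{defn}\label{d:geo}
A \emph{geometric pH system} is a triple $(\calD,\calL,\calR)$, where $\calD\subset\K^{n+r+m}\times\K^{n+r+m}$ is a Dirac structure, $\calL\subset\K^n\times\K^n$ is a Lagrange structure and $\calR\subset\K^r\times\K^r$ is maximal resistive. A triple $(u,x,y)$, with continuous $\K^m$-valued $u,y$ and continuously differentiable $\K^n$-valued $x$, is a \emph{solution} if
\begin{equation}\label{e:geo}
(-\dot x,f_R,y,e_L,e_R,u)\in\calD,\qquad (x,e_L)\in\calL,\qquad (f_R,e_R)\in\calR
\end{equation}
for some continuous functions $f_R,e_R,e_L$. We call $e_L$ a \emph{Lagrangian effort} of the solution.
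\end{defn}

\subsection{Descriptor pH systems}
\begin{defn}\label{d:desc}
System \eqref{e:dae}, with $E,J,R,Q\in\K^{n\times n}$, $B,P\in\K^{n\times m}$ and $S,N\in\K^{m\times m}$, is a \emph{pH descriptor system} if $Q^*E$, $R$, $S$ are Hermitian, $J$, $N$ are skew-Hermitian, and
\begin{equation}\label{e:diss}
\bmat{Q^*}00I\bmat RP{P^*}S\bmat Q00I\ge0 .
\end{equation}
A \emph{solution} is a continuous triple $(u,z,y)$ such that $Ez$ is continuously differentiable and \eqref{e:dae} holds.
\end{defn}

\section{Equivalence of the two classes}\label{s:equiv}
\subsection{From geometric to descriptor systems}
The following theorem contains \cite[Theorem 15]{GPPS23}, where the state dimension is $n+r+p$ with
\[
p=\dim\ker\calD+\dim\ker\calR+\dim\ker\calL .
\]
The matrix $C$ makes explicit how the Lagrangian effort is read off from the descriptor state; see also Remark~\ref{r:state}.

\begin{thm}\label{t:main}
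Let $(\calD,\calL,\calR)$ be a geometric pH system and $d=\dim\ker\calD$. For every integer $\nu\ge n+r+d$, in particular for $\nu=n+r+p$, there are a pH descriptor system
\begin{equation}\label{e:normal}
\bvek{\ddt Ez}{y}=\bmat{J-R}{B}{B^*}{N}\bvek zu
\end{equation}
with state space $\K^\nu$ and $Q=I$, $P=0$, $S=0$, and a matrix $C\in\K^{n\times\nu}$, with these properties.
\begin{itemize}
\item[\rm(i)] If $(u,x,y)$ solves $(\calD,\calL,\calR)$ with Lagrangian effort $e_L$, then \eqref{e:normal} has a solution $(u,z,y)$ with $Cz=e_L$.
\item[\rm(ii)] Let $(u,z,y)$ solve \eqref{e:normal} and put $e_L=Cz$. Then there is an $x_0$ with $(x_0,e_L(0))\in\calL$. For every such $x_0$, the system $(\calD,\calL,\calR)$ has a solution $(u,x,y)$ with $x(0)=x_0$ and Lagrangian effort $e_L$.
\item[\rm(iii)] If $-\calL$ is resistive, then $E=E^*\ge0$.
\end{itemize}
\end{thm}
\begin{proof}
It suffices to treat $\nu=n+r+d$, because further states can be appended with the decoupled equations $0=-z_j$. Take $D$ and $G$ from Lemma~\ref{l:dirac}, and let the columns of $\sbvek{F_L}{T_L}\in\K^{2n\times n}$ and $\sbvek{F_R}{T_R}\in\K^{2r\times r}$ be any bases of $\calL$ and $\calR$. For $z=(\xi,\eta,\lambda)\in\K^n\times\K^r\times\K^d$ and $u\in\K^m$ abbreviate
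\begin{equation}\label{e:ef}
e=(T_L\xi,\,T_R\eta,\,u),\qquad f=(f_1,f_2,f_3)=De+G\lambda .
\end{equation}
Put $Cz=T_L\xi$. The descriptor system is
\begin{equation}\label{e:system}
\ddt\,T_L^*F_L\xi=-T_L^*f_1,\qquad 0=T_R^*F_R\eta-T_R^*f_2,\qquad 0=G^*e,\qquad y=f_3 .
\end{equation}
To read off its matrices, let $T=\diag(T_L,T_R)$ and partition $D=\sbmat{D_1}{D_2}{-D_2^*}{N}$ and $G=\sbvek{G_1}{G_2}$ along $\K^{n+r}\times\K^m$. Then \eqref{e:system} is \eqref{e:normal} with
\begin{gather*}
E=\diag(T_L^*F_L,\,0,\,0),\qquad R=\diag(0,\,-T_R^*F_R,\,0),\\
J=\bmat{-T^*D_1T}{-T^*G_1}{G_1^*T}{0},\qquad B=\bvek{-T^*D_2}{G_2^*}.
\end{gather*}
The matrices $J$ and $N$ are skew-Hermitian because $D$ is, and $E$ and $R$ are Hermitian by Lemma~\ref{l:lagrange}. As $\calR$ is resistive, $z^*Rz=-\ip{F_R\eta}{T_R\eta}\ge0$. So this is a pH descriptor system, and $z^*Ez=\ip{F_L\xi}{T_L\xi}$ gives (iii).

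(i) Assume \eqref{e:geo}. Let $\xi$ and $\eta$ be the coordinates of $(x,e_L)$ and $(f_R,e_R)$ in the chosen bases, and let $\lambda=G^*(-\dot x,f_R,y)$. These functions are continuous. In \eqref{e:ef} we have $e=(e_L,e_R,u)$, and Lemma~\ref{l:dirac} gives $f=(-\dot x,f_R,y)$ and $G^*e=0$. Since $F_L\xi=x$ and $F_R\eta=f_R$, the function $Ez$ is continuously differentiable and \eqref{e:system} holds.

(ii) Assume \eqref{e:system}. The functions $e$ and $f$ are continuous, and $F_L\xi(0)$ is an admissible $x_0$. For any admissible $x_0$ put
\[
x(t)=x_0-\int_0^tf_1(s)\,\mathrm ds .
\]
By the first equation in \eqref{e:system}, $T_L^*x-T_L^*F_L\xi$ is constant. It vanishes at $t=0$ by Lemma~\ref{l:lagrange}, so the same lemma gives $(x,T_L\xi)\in\calL$ at all times. By Lemma~\ref{l:lagrange} for $\calR$, the second equation says that $(f_2,T_R\eta)\in\calR$. By Lemma~\ref{l:dirac}, the last two equations give $(-\dot x,f_2,y,T_L\xi,T_R\eta,u)=(f,e)\in\calD$. This is \eqref{e:geo} with $f_R=f_2$, $e_R=T_R\eta$ and $e_L=T_L\xi$.
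\end{proof}

\begin{rem}\label{r:state}
By Lemma~\ref{l:lagrange}, the vector $\zeta=(\xi,\eta)$ enters \eqref{e:system} only through $T\zeta$, so its component in $\ker T$ is left free. This freedom can be removed, and $e_L$ can be made the first block of the state, as it is in \cite{GPPS23}. Square matrices with the same range differ by an invertible right factor, so the bases can be chosen such that $T_L$ and $T_R$ are orthogonal projectors. The first two equations in \eqref{e:system} take their values in $\ran T$. Adding $\diag(I-T,0)\ge0$ to $R$ therefore keeps these equations and imposes $\zeta=T\zeta$ in addition. Statements (i)--(iii) remain valid, with $\zeta$ replaced by $T\zeta$ in the proof of (i), and now $z=(e_L,e_R,\lambda)$.
\end{rem}

\subsection{From descriptor to geometric systems}
This direction is a substitution, and we keep the construction of \cite{MM19} and \cite[Theorem 18]{GPPS23}. With
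\[
W=\bmat RP{P^*}S=W^*,\qquad \Gamma=\bmat JB{-B^*}{-N}=-\Gamma^*,
\]
system \eqref{e:dae} reads
\begin{equation}\label{e:compact}
\big(-\ddt Ez,\,y\big)=(W-\Gamma)(Qz,u).
\end{equation}
One adjustment is needed. The resistive structure in \cite{GPPS23} is $\gr(-W)$, which requires $W\ge0$. For singular $Q$ this does not follow from \eqref{e:diss}: take $n=m=1$, $E=1$, $R=-1$ and all other coefficients zero. We therefore let $\Pi=I$ if $W\ge0$, let $\Pi$ be the orthogonal projector onto $\ran Q\times\K^m$ otherwise, and put
\[
W_0=\Pi W\Pi,\qquad \Gamma_0=\Gamma+\Pi W-W\Pi .
\]
For $W\ge0$ the triple below is exactly that of \cite{GPPS23}.

\begin{thm}\label{t:converse}
Let \eqref{e:dae} be a pH descriptor system with $\ker E\cap\ker Q=\{0\}$. Put $r=n+m$, $\calL=\ran\sbvek EQ$, $\calR=\gr(-W_0)$ and
\[
\calD=\big\{(f_L,f_R,y,e_L,e_R,u):\ (f_L,y)=-\Gamma_0(e_L,u)-e_R,\ \ f_R=(e_L,u)\big\}.
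\]
These subspaces form a geometric pH system with the following properties.
\begin{itemize}
\item[\rm(i)] Every solution $(u,z,y)$ of \eqref{e:dae} yields the solution $(u,Ez,y)$ of $(\calD,\calL,\calR)$.
\item[\rm(ii)] If $(u,x,y)$ solves $(\calD,\calL,\calR)$ with Lagrangian effort $e_L$, then exactly one function $z$ satisfies $(x,e_L)=(Ez,Qz)$, and $(u,z,y)$ solves \eqref{e:dae}.
\end{itemize}
\end{thm}
\begin{proof}
We have $\calL\subset\calL^*$ since $Q^*E$ is Hermitian, and $\dim\calL=n$ since $\sbvek EQ$ is injective. By \eqref{e:diss} and the choice of $\Pi$ we have $W_0=W_0^*\ge0$, so $\calR$ is maximal resistive. In $\calD$, the flows $(f_L,y,f_R)$ are the image of the efforts $(e_L,u,e_R)$ under the skew-Hermitian matrix $\sbmat{-\Gamma_0}{-I}I0$, so $\calD$ is a Dirac structure.

The inclusions \eqref{e:geo} determine $f_R=(e_L,u)$ and $e_R=-W_0(e_L,u)$. After these are eliminated, they state that
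\[
(x,e_L)=(Ez,Qz)\ \text{ for some }z,\qquad (-\dot x,y)=(W_0-\Gamma_0)(Qz,u).
\]
As $\sbvek EQ$ has a left inverse, $z$ is unique, and it is continuous exactly when $(x,e_L)$ is. Moreover, $(W_0-\Gamma_0)\Pi=(W-\Gamma)\Pi$, and $\Pi$ fixes $(Qz,u)$. The second equation is therefore \eqref{e:compact}, which proves both (i) and (ii).
\end{proof}

\begin{rem}
In \cite[Remark 19]{GPPS23} the two theorems are combined to reach $Q=I$ on a larger state space. Lemma~\ref{l:lagrange} does this on the original one. Let \eqref{e:dae} be a pH descriptor system with $\ker E\cap\ker Q=\{0\}$, and multiply its first row by $Q^*$. The result is a pH descriptor system with $Q^*E$, $Q^*JQ$, $Q^*RQ$, $I$, $Q^*B$, $Q^*P$ in place of $E,J,R,Q,B,P$, and every solution of \eqref{e:dae} solves it. Conversely, given a solution $(u,\xi,y)$ of the new system, put
\[
x(t)=E\xi(0)+\int_0^t\big((J-R)Q\xi(s)+(B-P)u(s)\big)\,\mathrm ds .
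\]
Then $Q^*x=Q^*E\xi$. By Lemma~\ref{l:lagrange}, $(x,Q\xi)=(Ez,Qz)$ for a unique continuous $z$, and $(u,z,y)$ solves \eqref{e:dae}. The two systems thus have the same input-output pairs.
\end{rem}

\section{Conclusion and open problems}\label{s:concl}
A finite-dimensional linear geometric pH system becomes a descriptor system with $Q=I$ once its storage and resistive equations are tested against the admissible efforts. Self-adjointness and one integration recover the geometric solutions. Multipliers are needed for the Dirac structure alone, so $n+r+\dim\ker\calD$ states suffice. The passage back from a descriptor system is a substitution, provided that $\ker E\cap\ker Q=\{0\}$.

Two questions are not addressed here. The first is the least possible state dimension. Ours is not minimal in general, since the components in $\ker T$ from Remark~\ref{r:state} can be deleted. The second is whether the same testing step yields a useful form with $Q=I$ in the Hilbert space setting of \cite{FR26}, where closedness of the resulting operator would have to be examined.

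\begin{thebibliography}{BMXZ18}

\bibitem[BMXZ18]{BMXZ18}
C.~Beattie, V.~Mehrmann, H.~Xu, and H.~Zwart.
Linear port-Hamiltonian descriptor systems.
\emph{Math. Control Signals Systems}, 30:17, 2018.

\bibitem[DvdS98]{DvdS98}
M.~Dalsmo and A.~J. van der Schaft.
On representations and integrability of mathematical structures in energy-conserving physical systems.
\emph{SIAM J. Control Optim.}, 37(1):54--91, 1998.

\bibitem[FR26]{FR26}
A.~Fischer and T.~Reis.
Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces.
arXiv:2611.06080, 2026.

\bibitem[GHR21]{GHR21}
H.~Gernandt, F.~E. Haller, and T.~Reis.
A linear relation approach to port-Hamiltonian differential-algebraic equations.
\emph{SIAM J. Matrix Anal. Appl.}, 42(2):1011--1044, 2021.

\bibitem[GPPS23]{GPPS23}
H.~Gernandt, F.~Philipp, T.~Preuster, and M.~Schaller.
On the equivalence of geometric and descriptor representations of linear port-Hamiltonian systems.
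arXiv:2305.08270, 2023.

\bibitem[MM19]{MM19}
V.~Mehrmann and R.~Morandin.
Structure-preserving discretization for port-Hamiltonian descriptor systems.
arXiv:1903.10451, 2019.

\bibitem[MU23]{MU23}
V.~Mehrmann and B.~Unger.
Control of port-Hamiltonian differential-algebraic systems and applications.
\emph{Acta Numer.}, 32:395--515, 2023.

\bibitem[MvdS23]{MvdS23}
V.~Mehrmann and A.~J. van der Schaft.
Differential-algebraic systems with dissipative Hamiltonian structure.
\emph{Math. Control Signals Systems}, 35:541--584, 2023.

\bibitem[vdSJ14]{vdSJ14}
A.~J. van der Schaft and D.~Jeltsema.
Port-Hamiltonian systems theory: An introductory overview.
\emph{Found. Trends Syst. Control}, 1(2--3):173--378, 2014.

\bibitem[vdSM18]{vdSM18}
A.~J. van der Schaft and B.~Maschke.
Generalized port-Hamiltonian DAE systems.
\emph{Systems Control Lett.}, 121:31--37, 2018.

\bibitem[vdSM22]{vdSM22}
A.~J. van der Schaft and V.~Mehrmann.
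Linear port-Hamiltonian DAE systems revisited.
arXiv:2211.06676, 2022.

\end{thebibliography}

\end{document}
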